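# On an Elementary Proof of the Approximate Realization of Continuous Mappings on Compact Sets by Sigmoid Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We give a short, self-contained proof of Funahashi's theorem: a continuous function on a compact subset of* $\mathbf R^n$ *is a uniform limit of networks with one hidden layer, for any nonconstant, bounded, nondecreasing, continuous output function. A Gaussian weighted mean of finitely many values of the function is a quotient of two sums of exponentials. A geometric series removes the denominator, and a staircase of sigmoids replaces each exponential. No integral and no theorem of Weierstrass type is used. The proof gives a closed formula for the network, and the case of several hidden layers follows by composition.*

**Keywords**—Neural network, Hidden layer, Sigmoid function, Uniform approximation, Exponential sum, Geometric series.

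## 1. INTRODUCTION

Funahashi (1989), Cybenko (1989), and Hornik, Stinchcombe, and White (1989) showed that one hidden layer of sigmoid units suffices to approximate continuous functions on compact sets. Funahashi used the Irie–Miyake integral formula, together with mollifiers and Fourier inversion. Izuki, Noi, Sawano, and Tanaka (2024) give a detailed account of this approach. Cybenko used the Hahn–Banach and Riesz theorems and the Fourier transform of a measure. Hornik, Stinchcombe, and White used the Stone–Weierstrass theorem.

The simplest earlier proof known to us, and the closest to ours, has two parts. First, linear combinations of the functions $e^{\langle \mathbf w,\mathbf x\rangle}$ are dense by the Stone–Weierstrass theorem (see Diaconis & Shahshahani, 1984). Second, the function $e^t$ of one variable is approximated by sigmoids. Reductions to one variable are surveyed by Pinkus (1999), and Ismailov (2026) gives a recent proof through exponentials. The second part is easy. The whole difficulty of several variables lies in the theorem cited in the first.

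Recent proofs that avoid such theorems use more layers. Monico (2024) gave an argument by compactness for three hidden layers. Sung (2026) gave a geometric construction with two hidden layers, and with one when the domain is finite.

In this paper, we treat one hidden layer and an arbitrary compact subset of $\mathbf R^n$ directly. The proof rests on the identity

$$
\frac{\sum_i f(\mathbf y_i)\,e^{-\lambda|\mathbf x-\mathbf y_i|^2}}{\sum_i e^{-\lambda|\mathbf x-\mathbf y_i|^2}}
=\frac PQ=P+P(1-Q)+P(1-Q)^2+\cdots .
$$

For suitable points $\mathbf y_i$ and large $\lambda$, the left side is close to $f(\mathbf x)$. The factor $e^{-\lambda|\mathbf x|^2}$ cancels, so $P$ and $Q$ can be taken to be linear combinations of exponentials of *affine* functions, scaled so that $0<Q\le1$. Every term on the right is then such a combination too.

The ingredients are known. The weighted mean is of the type used by Nadaraya (1964), Watson (1964), and Shepard (1968). The cancellation of the quadratic term is familiar from Gaussian discriminant analysis (Duda & Hart, 1973). Quotients of exponential sums underlie the approximation theorems of Calafiore, Gaubert, and Possieri (2020) and Liu, Hu, Song, and Liu (2025), whose networks have a logarithm or a division built in. Inversion by a geometric series is a standard device in Banach algebras. Staircases of sigmoids appear in the appendix of Funahashi (1989) and in Chen, Chen, and Liu (1992). Our contribution is the combination of these devices into a proof for one hidden layer, which we have not seen elsewhere. Each is proved below in the form needed.

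## 2. MULTILAYER NETWORKS AND EXPONENTIAL SUMS

By a *sigmoid function* we mean a nonconstant, bounded, nondecreasing, continuous function $\phi:\mathbf R\to\mathbf R$. For $k\ge3$, a *$k$-layer network* with output function $\phi$ is a mapping

$$
B\circ\Phi\circ A_{k-2}\circ\cdots\circ\Phi\circ A_1 ,
$$

where the $A_i$ are affine mappings between Euclidean spaces, $B$ is linear, and $\Phi$ applies $\phi$ to each coordinate. It has $k-2$ hidden layers. The real valued three-layer networks are thus the finite linear combinations of the functions $\phi(u(\mathbf x))$ with $u$ affine.

Let $K\subset\mathbf R^n$ be compact and nonempty, and write $\|g\|=\sup_K|g|$. We call a function on $K$ *approximable* if it is a uniform limit on $K$ of real valued three-layer networks. Linear combinations and uniform limits of approximable functions are approximable.

An *exponential sum* is a finite real linear combination of functions $e^{u(\mathbf x)}$ with $u$ real and affine. Constants are exponential sums. Since $e^ue^v=e^{u+v}$, products of exponential sums are exponential sums.

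## 3. APPROXIMATE REALIZATION THEOREMS

The following are Theorems 1 and 2 of Funahashi (1989).

**Theorem 1.**

*Suppose that $\phi$ is a sigmoid function, $K\subset\mathbf R^n$ is compact, and $f:K\to\mathbf R$ is continuous. For each $\epsilon>0$ one can find $N$ and real numbers $c_i,\theta_i,w_{ij}$ with*

$$
\max_{\mathbf x\in K}\Bigl|f(\mathbf x)-\sum_{i=1}^N c_i\,\phi\Bigl(\sum_{j=1}^n w_{ij}x_j-\theta_i\Bigr)\Bigr|<\epsilon .
$$

**Theorem 2.**

*With $\phi$ and $K$ as in Theorem 1, suppose that $f:K\to\mathbf R^m$ is continuous and that $d$ is a metric giving $\mathbf R^m$ its usual topology. For each $k\ge3$ and $\epsilon>0$, some $k$-layer network $\tilde f$ with output function $\phi$ satisfies $\max_{\mathbf x\in K}d(f(\mathbf x),\tilde f(\mathbf x))<\epsilon$.*

## 4. PRELIMINARY (TWO LEMMAS)

The limits $\phi(-\infty)<\phi(\infty)$ exist and are finite. Put

$$
\sigma(t)=\frac{\phi(t)-\phi(-\infty)}{\phi(\infty)-\phi(-\infty)} .
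$$

Then $0\le\sigma\le1$, $\sigma(-\infty)=0$ and $\sigma(\infty)=1$. Constants are three-layer networks, as one sees by taking zero weights and a threshold $\theta$ with $\phi(-\theta)\ne0$. Hence $\sigma(u(\mathbf x))$ is a three-layer network for every affine $u$.

**Lemma 1.**

*For each integer $L\ge1$ there is $a>0$ such that the function*

$$
s_L(t)=\frac1L\sum_{l=1}^L\sigma\bigl(a(t-t_l)\bigr),\qquad t_l=\log(l/L),
$$

*satisfies $|e^t-s_L(t)|\le3/L$ for all $t\le0$. Consequently, every exponential sum is approximable.*

*Proof.* Let $H(t)=1$ for $t\ge0$ and $H(t)=0$ for $t<0$. Since $t\ge t_l$ means $l\le Le^t$, we have

$$
\sum_{l=1}^L H(t-t_l)=\lfloor Le^t\rfloor\qquad(t\le0).
$$

Take $\eta>0$ so that the intervals $(t_l-\eta,t_l+\eta)$ are disjoint. Then take $a$ so that $|\sigma(a\tau)-H(\tau)|\le1/L$ for $|\tau|\ge\eta$. Replacing $H(t-t_l)$ by $\sigma(a(t-t_l))$ changes each term by at most $1/L$, except possibly one term, which changes by at most $1$. Thus $|Ls_L(t)-\lfloor Le^t\rfloor|\le2$, and the estimate follows.

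If $u$ is affine and $b=\max_Ku$, the three-layer networks $e^b s_L(u(\mathbf x)-b)$ therefore converge to $e^{u(\mathbf x)}$ uniformly on $K$. q.e.d.

**Lemma 2.**

*If $P$ and $Q$ are exponential sums and $0<Q\le1$ on $K$, then $P/Q$ is approximable.*

*Proof.* Let $q=\min_KQ>0$. By the formula for a geometric sum,

$$
\Bigl\|\frac PQ-P\sum_{j=0}^{J-1}(1-Q)^j\Bigr\|
=\Bigl\|\frac PQ(1-Q)^J\Bigr\|
\le\Bigl\|\frac PQ\Bigr\|(1-q)^J, \tag{1}
$$

which tends to $0$ as $J\to\infty$. Each function $P\sum_{j<J}(1-Q)^j$ is an exponential sum, so it is approximable by Lemma 1. q.e.d.

## 5. PROOF OF THEOREMS

**Proof of Theorem 1**

*Step 1.* Let $\epsilon>0$. By uniform continuity, choose $\delta>0$ so that $|f(\mathbf x)-f(\mathbf y)|\le\epsilon/2$ whenever $\mathbf x,\mathbf y\in K$ and $|\mathbf x-\mathbf y|\le2\delta$. Choose $\mathbf y_1,\dots,\mathbf y_M\in K$ so that each point of $K$ is within distance $\delta$ of one of them. For $\lambda>0$, put

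$$
p_i(\mathbf x)=\frac{e^{-\lambda|\mathbf x-\mathbf y_i|^2}}{\sum_{j=1}^M e^{-\lambda|\mathbf x-\mathbf y_j|^2}},
\qquad
G(\mathbf x)=\sum_{i=1}^M p_i(\mathbf x)f(\mathbf y_i).
$$

The $p_i$ are positive and have sum $1$. For $\mathbf x\in K$ their denominator is at least $e^{-\lambda\delta^2}$, so $p_i(\mathbf x)\le e^{-3\lambda\delta^2}$ when $|\mathbf x-\mathbf y_i|>2\delta$. Separating these indices from the others gives

$$
|f(\mathbf x)-G(\mathbf x)|\le\sum_{i=1}^M p_i(\mathbf x)\,|f(\mathbf x)-f(\mathbf y_i)|
\le\frac\epsilon2+2M\|f\|e^{-3\lambda\delta^2}. \tag{2}
$$

Fix $\lambda$ so large that $\|f-G\|<\epsilon$.

*Step 2.* Let $R=\max_K|\mathbf x|$, and consider the affine functions

$$
u_i(\mathbf x)=\lambda\bigl(2\langle\mathbf x,\mathbf y_i\rangle-|\mathbf y_i|^2-R^2\bigr)
=-\lambda|\mathbf x-\mathbf y_i|^2-\lambda\bigl(R^2-|\mathbf x|^2\bigr). \tag{3}
$$

The last term does not depend on $i$. Hence $G=P/Q$, where

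$$
P=\frac1M\sum_{i=1}^M f(\mathbf y_i)e^{u_i},\qquad Q=\frac1M\sum_{i=1}^M e^{u_i}.
$$

On $K$ we have $u_i\le0$, so $0<Q\le1$. By Lemma 2, $G$ is approximable. Since $\|f-G\|<\epsilon$, some three-layer network $\tilde f$ satisfies $\|f-\tilde f\|<\epsilon$. q.e.d.

**Proof of Theorem 2**

First let $d$ be the Euclidean metric. For $k=3$, approximate each component of $f$ within $\epsilon/\sqrt m$ by Theorem 1, and place all the hidden units in one layer.

Suppose the assertion holds for $k$, and let $g$ be a $k$-layer network within $\epsilon/2$ of $f$ on $K$. The set $g(K)$ is compact, so some three-layer network $h$ is within $\epsilon/2$ of the identity on $g(K)$. Then $h\circ g$ is within $\epsilon$ of $f$. It is a $(k+1)$-layer network, because the last linear mapping of $g$ merges with the first affine mapping of $h$.

For general $d$, let $K'$ be the compact set of points at Euclidean distance at most $1$ from $f(K)$. The inclusion of $K'$, with the Euclidean metric, into $(\mathbf R^m,d)$ is continuous, hence uniformly continuous. A sufficiently small Euclidean error therefore gives a $d$-error less than $\epsilon$. q.e.d.

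## 6. EXPLICIT FORM OF THE NETWORK

The proofs are now complete. We record the network they produce.

**Proposition.**

*Let $\phi,K,f$ be as in Theorem 1. Let $\delta,\lambda>0$, and let $J,L$ be positive integers. Suppose each point of $K$ is within $\delta$ of one of $\mathbf y_1,\dots,\mathbf y_M\in K$. With $s_L$ from Lemma 1 and $u_i$ from (3), the three-layer network*

$$
\tilde f(\mathbf x)=\sum_{r=1}^J\frac{(-1)^{r-1}}{M^r}\binom Jr
\sum_{i_1,\dots,i_r=1}^M f(\mathbf y_{i_1})\,
s_L\bigl(u_{i_1}(\mathbf x)+\cdots+u_{i_r}(\mathbf x)\bigr) \tag{4}
$$

*satisfies*

$$
\|f-\tilde f\|\le\omega+\|f\|\Bigl(2Me^{-3\lambda\delta^2}+\bigl(1-e^{-4\lambda R^2}\bigr)^J+\frac{3\cdot2^J}{L}\Bigr),
$$

*where $R=\max_K|\mathbf x|$ and $\omega=\max\{|f(\mathbf x)-f(\mathbf y)|:\mathbf x,\mathbf y\in K,\ |\mathbf x-\mathbf y|\le2\delta\}$.*

*Proof.* Estimate (2) holds with $\omega$ in place of $\epsilon/2$, which gives the first two terms. On $K$ we have $|P/Q|=|G|\le\|f\|$ and $u_i\ge-4\lambda R^2$. Hence $q\ge e^{-4\lambda R^2}$, and (1) gives the third term. By the binomial theorem,

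$$
P\sum_{j=0}^{J-1}(1-Q)^j=P\,\frac{1-(1-Q)^J}{Q}=\sum_{r=1}^J(-1)^{r-1}\binom Jr PQ^{r-1}.
$$

When multiplied out, this is (4) with $\exp$ in place of $s_L$. Its exponents are nonpositive on $K$, and the absolute values of its coefficients add up to at most $2^J\|f\|$. Lemma 1 gives the last term. q.e.d.

**Remark.**

The bound is made small by choosing $\delta$, the points $\mathbf y_i$, $\lambda$, $J$ and $L$, in this order. Once these are fixed, the hidden units do not depend on $f$, and the output weights are linear in the values $f(\mathbf y_i)$. The number of units is very large, and we make no claim of efficiency.

## 7. COMPARISON WITH EARLIER PROOFS

If the Stone–Weierstrass theorem is granted, Theorem 1 follows from Lemma 1 at once. This is the earlier proof described in Section 1. It shares the step in one variable with ours, so the comparison concerns the work needed to prove that exponential sums are dense. There are three usual elementary ways to do that work.

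1. The lattice proof of the Stone–Weierstrass theorem approximates $|t|$ by polynomials and deduces that the closure of the algebra contains maxima and minima. It then interpolates at pairs of points and makes two nested covering arguments.
2. The proof of Brosowski and Deutsch (1981) separates a point from a closed set by a covering and Bernoulli's inequality. It separates two closed sets by a second covering, and then assembles $f$ from its level sets.
3. Bernstein polynomials can be formed in the rescaled variables $e^{x_j}$. The splitting into near and far points in (2) occurs there too. It must be preceded by the change of variables, an assignment of values to $f$ outside $K$, and a tail bound derived from the binomial mean and variance.

Here the same work takes one finite covering and the three displays (1), (2) and (3). The saving comes from allowing a quotient as an intermediate step. Weights divided by their own sum add up to $1$ wherever the sample points lie, so no grid, extension of $f$, or moment computation is needed. The only cost is the division, which (1) removes.

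## 8. SUMMARY

We proved Funahashi's Theorems 1 and 2 under their original hypotheses: a continuous mapping on a compact subset of $\mathbf R^n$, and a nonconstant, bounded, nondecreasing, continuous output function. The proof for one hidden layer consists of a weighted mean, a geometric series and a staircase. It needs only the basic properties of compact sets, continuous functions and the exponential, and it gives the network explicitly from finitely many values of the function.
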